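\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}{{k\ell}}
\newcommand{\lk}{{\ell k}}

\title{On the Optimal Kernel for Semidefinite Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel $k$-means requires a kernel and a bandwidth, and its recovery guarantees say little about how to choose them. We study the semidefinite relaxation (SDP) of Yan and Sarkar on $n$ points from equal-sized spherical Gaussian clusters, in dimension $p\gg\log n$, when the clusters differ in both mean and variance. We find the sharp threshold for exact recovery for a general class of decreasing convex kernels. The kernel enters it only through a curvature index. With the inverse-square kernel $1/\|x-y\|^2$, which has no tuning parameter, the SDP attains the minimax threshold with no restriction on the spread of the means or variances. With $r$ clusters and $p\ll (n/r)\log n$, it matches an oracle that knows all the parameters. Up to an affine change, no other kernel in the class does so at every noise level. The Gaussian kernel is optimal at exactly one bandwidth, which depends on the noise level. Finally, we give mixtures that the SDP recovers exactly while SVD of the same Gaussian kernel matrix does no better than chance.
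\end{abstract}

\section{Introduction}

Kernel $k$-means \cite{dhillon} groups data by a nonlinear measure of similarity, and so can find clusters that no hyperplane separates. The simplest example in high dimension is a pair of spherical clouds with nearby centers and different radii. The method leaves the choice of kernel to the user, who usually takes a Gaussian kernel and sets its bandwidth from the median distance.

Yan and Sarkar \cite{ys} applied a semidefinite relaxation from network analysis \cite{al} to the kernel matrix, and compared it with clustering by leading eigenvectors (K-SVD). Their model, which builds on \cite{elk}, gives each cluster its own mean $\mu_k$ and noise level $\sigma_k$. In their guarantee for the SDP, unequal noise levels are an obstacle: it assumes $\|\mu_k-\mu_\ell\|^2>|\sigma_k^2-\sigma_\ell^2|$. Yet a difference in noise level is information about the labels, and a nonlinear kernel should be able to use it.

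For equal variances, much is known. Exponential error bounds for SDPs appear in \cite{fc,gv}. The sharp threshold for exact recovery was found by Ndaoud \cite{nd} for two clusters, and by Chen and Yang \cite{cy} for up to order $\log n/\log\log n$ clusters, using the SDP for linear $k$-means. Kernel SDPs are analyzed in \cite{vg,ssh} under conditions that separate the means.

For unequal variances, Royer \cite{royer} corrects the bias of the linear SDP. Zhuang, Chen and Yang \cite{zcy} prove exact recovery for a likelihood-adjusted SDP that is given the covariances, again assuming separated means. Lower bounds in terms of Chernoff information are given in \cite{dreveton}. On the spectral side, Couillet and Benaych-Georges \cite{cbg} showed that, for $p\asymp n$, the first derivative of the kernel weights differences in mean and the second weights differences in covariance. This observation underlies our index, and it was used to design kernels in \cite{tkc}. Spectral methods with radial kernels are also studied in \cite{csv}. Recently, Lin, Pan, Zhang and Zhou \cite{lpzz} gave sufficient conditions for exact recovery of multi-scale mixtures by combining several bandwidths. We know of no earlier sharp threshold for a kernel SDP with unequal variances.

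Our question is: \emph{which kernels let the SDP use all the information in the means and the variances?} We compute the threshold of the SDP as a function of the kernel and compare it with the limit for all estimators. At a given noise level the two agree under one condition on the ratio of the kernel's first two derivatives. Imposing this condition at every noise level gives a differential equation, whose solution is $1/\|x-y\|^2$.

Section~\ref{sec:setup} describes the model and the algorithms. Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them, using estimates established in the appendix. Section~\ref{sec:examples} evaluates the threshold for common kernels.

\section{Problem Setup}\label{sec:setup}

The $n$ observations form $r\ge2$ clusters $C_1,\dots,C_r$, each of size $N=n/r$. For $i\in C_k$,
\[
Y_i=\mu_k+\sigma_kW_i/\sqrt p,\qquad W_1,\dots,W_n\ \text{independent } \mathcal N(0,I_p),\qquad \sigma_k>0 .
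\]
This is the Gaussian case of the model in \cite{ys}, without outliers. The matrix $X_0$ has entry $1$ when $i$ and $j$ share a cluster and $0$ otherwise. All parameters may depend on $n$. We write $L=\log n$ and assume throughout that
\[
p/L\to\infty,\qquad r=o(L).
\]
Let $d_\kl=\|\mu_k-\mu_\ell\|$ and $\tau_\kl=d_\kl^2+\sigma_k^2+\sigma_\ell^2$, and define
\begin{equation}\label{eq:ab}
a_\kl=\frac{2p\,d_\kl^2}{\sigma_k^2+\sigma_\ell^2},\qquad
b_\kl=\frac{4p\,(\sigma_k-\sigma_\ell)^2}{\sigma_k^2+\sigma_\ell^2},\qquad
\kappa=\frac{2p}{N}.
\end{equation}
Here $a_\kl$ measures separation in location and $b_\kl$ separation in scale, while $\kappa$ is the cost of not knowing the centers. When $a_\kl+b_\kl=o(p)$, the Chernoff information between the two components is asymptotic to $(a_\kl+b_\kl)/8$.

The kernel matrix has entries $K_{ij}=f(\|Y_i-Y_j\|^2)$. We define the \emph{curvature index} of $f$ by
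\[
w(t)=-\frac{t f''(t)}{2f'(t)},\qquad w_\kl=w(\sigma_k^2+\sigma_\ell^2).
\]

\begin{assumption}\label{ass}
The function $f$ is $C^3$ on $(0,\infty)$ with $f'<0$. For a constant $M$,
\[
1/M\le w(t)\le M\quad\text{and}\quad |tw'(t)|\le M\qquad\text{for all } t\in J:=\Big[\min_k\sigma_k^2,\ 2\max_{k,\ell}\tau_\kl\Big].
\]
If $r$ is unbounded, we also require $-f'(t)=\int_0^\infty e^{-st}\,\omega(ds)$ for a positive measure $\omega$.
\end{assumption}

The kernels $t^{-\alpha}$ ($\alpha>0$), $-\log t$ and $-\sqrt t$ have constant index, and satisfy the assumption for \emph{all} means and variances. The Gaussian kernel $e^{-\eta t}$ has $w(t)=\eta t/2$, and satisfies it when $\eta J$ stays in a compact subset of $(0,\infty)$. For bounded $r$, any fixed $C^3$ function with $f'<0<f''$ satisfies it when $J$ stays in such a set.

Constants $c,C>0$ may change from line to line and depend only on $M$, on the fixed $\varepsilon$ in a statement, and on the bound for $r$ when there is one. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. We use $\|\cdot\|$ for Euclidean and operator norms. For a random variable or vector $V$, we write $\|V\|_q=(\bE\|V\|^q)^{1/q}$.

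\subsection{Two kernel clustering algorithms}

\paragraph{SDP.} The relaxation of \cite{al,ys} is
\begin{equation}\label{eq:sdp}
\max_X\ \ip KX\quad\text{s.t.}\quad X\succeq0,\quad X\ge0,\quad X\mathbf 1=N\mathbf 1,\quad \operatorname{diag}(X)=\mathbf 1.\tag{SDP-1}
\end{equation}
We say that it \emph{recovers the clusters} if $X_0$ is its unique maximizer. The diagonal of $K$ adds only a constant to the objective, so $f(0)$ need not be defined. Restricting $X$ to the matrices of partitions into $r$ equal parts gives \emph{balanced kernel $k$-means}.

\paragraph{K-SVD.} Form the $n\times r$ matrix of the $r$ leading unit eigenvectors of $K$, and return an optimal $k$-means clustering of its rows.

\section{Main results}\label{sec:main}

We begin with the threshold of the SDP for a given kernel.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, fix $\varepsilon>0$, and set
\[
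S_\kl=\frac{(a_\kl+w_\kl b_\kl)^2}{a_\kl+w_\kl^2b_\kl+\kappa},\qquad S_{\min}=\min_{k\ne\ell}S_\kl .
\]
\begin{enumerate}
\item If $S_{\min}\ge(8+\varepsilon)\log n$, then w.h.p.\ \eqref{eq:sdp} recovers the clusters.
\item If $S_{\min}\le(8-\varepsilon)\log n$, then w.h.p.\ it does not, and neither does balanced kernel $k$-means.
\end{enumerate}
\end{theorem}

\begin{remark}
The means may coincide. For a fixed Gaussian kernel and noise levels of constant order, the conditions of \cite{ys} require $d_\kl^2>|\sigma_k^2-\sigma_\ell^2|$ and $a_\kl$ of order at least $\sqrt{p\log p}$. When $p=O(N\log n)$, Theorem~\ref{th:main} needs only $a_\kl+b_\kl\ge C\log n$. For equal variances, $S_\kl$ does not depend on the kernel, and we obtain the cutoff of \cite{cy}.
\end{remark}

To judge this threshold we need lower bounds for all estimators. Let
\[
x_*=4\Big(1+\sqrt{1+\frac{p}{N\log n}}\Big)\log n ,
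\]
the positive solution of $x^2/(x+\kappa)=8\log n$. The following bounds are of a known type \cite{nd,cy,dreveton}. We prove them because we need exactly equal cluster sizes.

\begin{theorem}\label{th:lower}
Fix $\varepsilon\in(0,1)$, and let the labeling be uniform among those with equal cluster sizes.
\begin{enumerate}
\item If $\min_{k\neq\ell}(a_\kl+b_\kl)\le(8-\varepsilon)\log n$, then every estimator of $X_0$ is wrong w.h.p., even if it is given all the $\mu_k$ and $\sigma_k$.
\item For every estimator that uses only the data, there are mixtures with $\min_{k\neq\ell}(a_\kl+b_\kl)\ge(1-\varepsilon)x_*$ on which it is wrong w.h.p.
\end{enumerate}
\end{theorem}

The kernel $f(t)=1/t$ has $w\equiv1$, so $S_\kl=(a_\kl+b_\kl)^2/(a_\kl+b_\kl+\kappa)$. Theorem~\ref{th:main} therefore gives the following.

\begin{corollary}\label{cor:inv}
Let $K_{ij}=\|Y_i-Y_j\|^{-2}$ and fix $\varepsilon>0$. For arbitrary means and variances, \eqref{eq:sdp} recovers the clusters w.h.p.\ whenever
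\[
\min_{k\ne\ell}(a_\kl+b_\kl)\ge(1+\varepsilon)x_* .
\]
By Theorem~\ref{th:lower}, this is the minimax threshold in every dimension $p\gg\log n$. If $p=o(N\log n)$, then $x_*\sim8\log n$, and it is the threshold for each individual mixture, even among estimators that know the parameters.
\end{corollary}

The ratio of the largest to the smallest variance may grow at any rate, and different pairs of clusters may be close to the threshold at different scales. Our next result shows that this property singles out the kernel.

\begin{corollary}\label{cor:unique}
Let $f$ be a fixed $C^3$ function with $f'<0<f''$. Fix $\sigma>0$ and put $w=w(2\sigma^2)$. Let $r=2$ and $p=o(n\log n)$, and consider mixtures with $\sigma_1,\sigma_2\to\sigma$ and $d_{12}\to0$. Define
\[
x_f(\sigma)=\frac{2(1+w)^2}{w}=8+\frac{2(1-w)^2}{w}.
\]
For fixed $x>x_f(\sigma)$, \eqref{eq:sdp} recovers w.h.p.\ every such mixture with $a_{12}+b_{12}\ge x\log n$. For fixed $0<x<x_f(\sigma)$, it fails w.h.p.\ on some such mixture with $a_{12}+b_{12}=x\log n$. Consequently:
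\begin{enumerate}
\item the Gaussian kernel $e^{-\eta t}$ attains the optimal constant $8$ if and only if $\eta=1/\sigma^2$;
\item $f$ attains it for every $\sigma$ if and only if $f(t)=c_0+c_1/t$ with $c_1>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\kappa=o(\log n)$ and $w_{12}\to w$. The identity
\[
(1+w)^2(a+wb)^2-4w(a+b)(a+w^2b)=(1-w)^2(a-wb)^2
\]
shows that $(a+wb)^2/(a+w^2b)\ge 4w(a+b)/(1+w)^2$, with equality when $a=wb$. Now apply Theorem~\ref{th:main}. Finally, $w\equiv1$ is the equation $tf''=-2f'$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{th:main} explains the index. For two nearby clusters, the SDP in effect classifies a point by a linear statistic plus $w_\kl$ times a radial statistic. The likelihood ratio combines the same two statistics with weight one.
\end{remark}

In \cite{ys}, the SDP and K-SVD are compared through upper bounds on their errors. Unequal variances give an actual separation.

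\begin{theorem}\label{th:svd}
Let $r=2$, $\mu_1=\mu_2$, $\sigma_1,\sigma_2\to\sigma\in(0,\infty)$ and $\log n\ll p\ll n$. Let $f(t)=e^{-\eta t}$ for any fixed $\eta>0$. Then the fraction of points misclassified by K-SVD tends to $1/2$ in probability. In contrast, \eqref{eq:sdp} recovers the clusters w.h.p.\ if $|\sigma_1-\sigma_2|\ge(2+\varepsilon)\sigma\sqrt{\log n/p}$ for a fixed $\varepsilon>0$.
\end{theorem}

\section{Proof of the main results}\label{sec:proofs}

We first modify $f$ outside $J$, by continuing $w$ as a constant on each side of $J$ and solving $f''=-2wf'/t$. By Lemma~\ref{lem:mom} in the appendix, w.h.p.\ all the squared distances lie in $J$, so the off-diagonal entries of $K$ do not change. For all $s,t>0$ we now have
\begin{equation}\label{eq:reg}
c|f'(t)|\le tf''(t)\le C|f'(t)|,\qquad
\Big|\log\frac{\varphi(t)}{\varphi(s)}\Big|\le C\Big|\log\frac ts\Big|\quad\text{for }\varphi\in\{f',f''\}.
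\end{equation}

\subsection{A deterministic condition for recovery}

For $i\in C_k$ and $\ell\ne k$, define the margin
\[
U_i^\ell=\frac1N\Big(\sum_{j\in C_k}K_{ij}-\sum_{j\in C_\ell}K_{ij}\Big).
\]
Let $\bar U_\kl$ be its average over $i\in C_k$, and put $\xi_i^\ell=U_i^\ell-\bar U_\kl$ and $\hat\Delta_\kl=\bar U_\kl+\bar U_\lk$. Let $Q=I-X_0/N=\sum_kQ_k$, where $Q_k$ projects onto the mean-zero vectors supported on $C_k$. Let $R$ have zero diagonal blocks and entries $R_{ij}=2\xi_i^\ell\xi_j^k/\hat\Delta_\kl$ for $i\in C_k$, $j\in C_\ell$. Note that $R=QRQ$.

The next lemma is a primal form of the blockwise rank-one certificate of \cite{imvp,lllsw,cy}. It has one multiplier for each cluster, which lets us handle many scales at once.

\begin{lemma}\label{lem:det}
Let $\varepsilon_0\in(0,1)$. Suppose that $QKQ+R\preceq\sum_k\lambda_kQ_k$, and that for all $k\ne\ell$,
\[
\hat\Delta_\kl>0,\qquad \min_{i\in C_k}\xi_i^\ell\ge-(1-\varepsilon_0)\hat\Delta_\kl/2,\qquad \lambda_k+\lambda_\ell<\varepsilon_0^2N\hat\Delta_\kl .
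\]
Then \eqref{eq:sdp} recovers the clusters.
\end{lemma}

\begin{proof}
Let $X$ be feasible. Put $P=K-QKQ$ and $\Gamma_{ij}=(P_{ii}+P_{jj})/2-P_{ij}$. Direct computation shows that $\Gamma$ vanishes on the diagonal blocks, and that for $i\in C_k$, $j\in C_\ell$ with $k\ne\ell$,
\[
\Gamma_{ij}=\xi_i^\ell+\xi_j^k+\frac{\hat\Delta_\kl}2
=\frac{2}{\hat\Delta_\kl}\Big(\xi_i^\ell+\frac{\hat\Delta_\kl}2\Big)\Big(\xi_j^k+\frac{\hat\Delta_\kl}2\Big)-R_{ij}
\ge\frac{\varepsilon_0^2\hat\Delta_\kl}2-R_{ij}.
\]
The row sum constraint gives $\ip P{X_0-X}=\ip\Gamma X$ and $\ip{Q_k}X=N^{-1}\sum_{i\in C_k,\,j\notin C_k}X_{ij}$. Since $QX_0=0$, $X\ge0$ and $X\succeq0$,
\[
\ip K{X_0-X}=\ip\Gamma X-\ip{QKQ}X
\ge\sum_{k\ne\ell}\Big(\frac{\varepsilon_0^2\hat\Delta_\kl}2-\frac{\lambda_k+\lambda_\ell}{2N}\Big)\sum_{i\in C_k,\,j\in C_\ell}X_{ij}.
\]
This is positive unless $X$ is block diagonal. In that case $X_{ij}\le1$ and the row sums force $X=X_0$.
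\end{proof}

\subsection{Decomposition of the kernel matrix}

An entrywise bound on $K$ is too coarse for our purpose, since near the threshold the signal is much smaller than the fluctuation of one entry. We use a Hoeffding decomposition instead. For independent $Y$ and $Y'$ from components $k$ and $\ell$, set
\[
F_\ell(y)=\bE f(\|y-Y'\|^2),\qquad \theta_\kl=\bE F_\ell(Y),\qquad \Delta_\kl=\theta_{kk}+\theta_{\ell\ell}-2\theta_\kl .
\]
Also define
\[
c_\kl=\frac{2\sigma_k\sigma_\ell|f'(\tau_\kl)|}p,\qquad \rho_k=c_{kk}.
\]
Since $\tau_\kl\ge\sigma_k^2$ and $|f'|$ decreases, \eqref{eq:reg} gives $|f'(\tau_\kl)|\le C|f'(2\sigma_k^2)|$. By symmetry, $c_\kl^2\le C\rho_k\rho_\ell$. Let $\Omega$ be diagonal with $\Omega_{ii}=\rho_k$ for $i\in C_k$.

We are free to choose the diagonal of $K$, and take $K_{ii}=2F_k(Y_i)-\theta_{kk}$. For $i\in C_k$, $j\in C_\ell$, write
\begin{equation}\label{eq:dec}
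K_{ij}=F_\ell(Y_i)+F_k(Y_j)-\theta_\kl+\Lambda_{ij}+H_{ij},\qquad \Lambda_{ij}=c_\kl\ip{W_i}{W_j}1_{i\ne j}.
\end{equation}
This defines $H$. Its diagonal is zero, $\bE[H_{ij}\mid W_i]=\bE[H_{ij}\mid W_j]=0$, and $QKQ=Q(\Lambda+H)Q$. We write $\Lambda^\kl$ for the $C_k\times C_\ell$ block of $\Lambda$, and likewise for other matrices.

\begin{lemma}\label{lem:noise}
For $i\in C_k$, $j\in C_\ell$ we have $\bE H_{ij}^2\le Cc_\kl^2$. W.h.p., $\|\Lambda^\kl\|\le Cc_\kl N(1+\sqrt\kappa)$ for all $k,\ell$. Moreover, $\|\Omega^{-1/2}(\Lambda+H)\Omega^{-1/2}\|=O_P(n+\sqrt{np})$.
\end{lemma}

For $i\in C_k$ and $\ell\ne k$, let $g_i^\ell=(F_k-F_\ell)(Y_i)-(\theta_{kk}-\theta_\kl)$, which has mean zero. Let $\bar g_\kl$ be its average over $C_k$. By \eqref{eq:dec},
\begin{equation}\label{eq:U}
U_i^\ell=\theta_{kk}-\theta_\kl+t_\kl+\psi_i^\ell,\qquad \psi_i^\ell=g_i^\ell+\ip{W_i}{V_i^\ell}+e_i^\ell,
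\end{equation}
where
\[
V_i^\ell=\frac1N\Big(c_{kk}\sum_{j\in C_k\setminus\{i\}}W_j-c_\kl\sum_{j\in C_\ell}W_j\Big),\qquad
e_i^\ell=\frac1N\Big(\sum_{j\in C_k}H_{ij}-\sum_{j\in C_\ell}H_{ij}\Big),
\]
and $t_\kl=N^{-1}\sum_{j\in C_k}(F_k(Y_j)-\theta_{kk})-N^{-1}\sum_{j\in C_\ell}(F_k(Y_j)-\theta_\kl)$. The term $t_\kl$ does not depend on $i$, and $t_\kl+t_\lk=\bar g_\kl+\bar g_\lk$. If $\bar\psi_\kl$ is the average of $\psi_i^\ell$ over $C_k$, then
\begin{equation}\label{eq:hat}
\xi_i^\ell=\psi_i^\ell-\bar\psi_\kl,\qquad
\hat\Delta_\kl=\Delta_\kl+\bar g_\kl+\bar g_\lk+\bar\psi_\kl+\bar\psi_\lk .
\end{equation}

Put $\delta_\kl^2=(a_\kl+b_\kl)/p$ and $\delta_0^4=r/L+\sqrt{L/p}$. Then $\delta_0\to0$, and both $r/L$ and $\sqrt{L/p}$ are $o(\delta_0^2)$. Call a pair $k\ne\ell$ \emph{near} if $\delta_\kl\le\delta_0$, and \emph{far} otherwise. Define
\[
v_\kl=a_\kl+w_\kl^2b_\kl+\kappa,\qquad T_\kl=p\rho_k+p\rho_\ell+\tau_\kl|f'(\tau_\kl)|,\qquad
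\nu_\kl=\begin{cases}\rho_k\sqrt{v_\kl}&\text{(near)},\\ \sqrt{\rho_kT_\kl}&\text{(far)}.\end{cases}
\]
Finally, let $B(W)=(\|W\|^2-p)/\sqrt{2p}$.

\begin{lemma}\label{lem:pop}
The following hold uniformly over $k\neq\ell$, $i\in C_k$ and $2\le q\le L$.
\begin{enumerate}
\item $\|g_i^\ell\|_q\le C\sqrt q\,\nu_\kl$.
\item For a far pair, $\Delta_\kl\ge c\,\delta_0^2T_\kl$.
\item For a near pair, $\rho_\ell\sim c_\kl\sim\rho_k$ and $\Delta_\kl=(1+o(1))\rho_k(a_\kl+w_\kl b_\kl)$. Moreover,
\[
\big\|g_i^\ell-\rho_k\big(\ip{u_\kl}{W_i}+\beta_\kl B(W_i)\big)\big\|_q=o(\sqrt q\,\nu_\kl),
\]
where $u_\kl=\sqrt p\,(\mu_k-\mu_\ell)/\sigma_k$ and $\beta_\kl=w_\kl\sqrt{2p}\,(\sigma_k-\sigma_\ell)/\sigma_k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:margin}
Suppose $a_\kl+b_\kl\ge L$ for all $k\ne\ell$, and fix $\varepsilon_1\in(0,1)$. W.h.p., for all $k\ne\ell$:
\begin{enumerate}
\item $|\bar g_\kl|\le\nu_\kl$, $|\bar\psi_\kl|\le\nu_\kl$, and $\sum_{i\in C_k}(\psi_i^\ell)^2\le CN\nu_\kl^2$;
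\item $|g_i^\ell|+|\psi_i^\ell|\le C\nu_\kl\sqrt L$ for all $i\in C_k$;
\item if the pair is near, $|\psi_i^\ell|\le(\sqrt2+\varepsilon_1)\nu_\kl\sqrt L$ for all $i\in C_k$.
\end{enumerate}
Also, for any one near pair, w.h.p.\ $\min_{i\in C_k}\psi_i^\ell\le-(\sqrt2-\varepsilon_1)\nu_\kl\sqrt L$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}

Let $\Theta=L+\sqrt{\kappa L}$. Note that $\Theta\le C\sqrt{pL}=o(p\delta_0^2)$.

\paragraph{Recovery.} By Cauchy--Schwarz, $a_\kl+b_\kl\ge S_\kl\ge8L$, so Lemma~\ref{lem:margin} applies. Choose $\varepsilon_1$ with $2(\sqrt2+\varepsilon_1)<\sqrt{8+\varepsilon}$. For a near pair, Lemma~\ref{lem:pop} gives
\[
\Delta_\kl\sim\nu_\kl\sqrt{S_\kl}\ge\nu_\kl\sqrt{(8+\varepsilon)L},\qquad \nu_\lk\sim\nu_\kl .
\]
For a far pair, $\nu_\kl\sqrt L\le T_\kl\sqrt{L/p}=o(\Delta_\kl)$. By \eqref{eq:hat} and Lemma~\ref{lem:margin}, there is therefore a constant $\varepsilon_0>0$ such that w.h.p., for all pairs,
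\[
\hat\Delta_\kl\sim\Delta_\kl,\qquad \max_{i\in C_k}|\xi_i^\ell|\le(1-\varepsilon_0)\hat\Delta_\kl/2 .
\]
We also have
\begin{equation}\label{eq:gap}
\Delta_\kl\ge c(\rho_k+\rho_\ell)\Theta .
\end{equation}
For near pairs this follows from $v_\kl\ge c(L+\kappa)$, and for far pairs from $T_\kl\ge p(\rho_k+\rho_\ell)$.

It remains to choose the multipliers. Each block of $R$ has rank at most one, so by Lemma~\ref{lem:margin}, $\|R^\kl\|\le CN\nu_\kl\nu_\lk/\Delta_\kl$. For a far pair this is at most $CN\sqrt{\rho_k\rho_\ell}/\delta_0^2$. For a near pair, $a_\kl+w_\kl b_\kl\ge\sqrt{\kappa L}$, so it is at most
\[
\frac{CN\sqrt{\rho_k\rho_\ell}\;v_\kl}{a_\kl+w_\kl b_\kl}\le CN\sqrt{\rho_k\rho_\ell}\,\big(1+\sqrt{\kappa/L}\big)=CN\sqrt{\rho_k\rho_\ell}\,\frac\Theta L .
\]
Hence $\|\Omega^{-1/2}R\,\Omega^{-1/2}\|\le CrN(\Theta/L+\delta_0^{-2})=o(N\Theta)$. Also $n+\sqrt{np}=N(r+\sqrt{r\kappa/2})=o(N\Theta)$. With Lemma~\ref{lem:noise}, we get
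\[
\lambda:=\|\Omega^{-1/2}(\Lambda+H+R)\Omega^{-1/2}\|=o_P(N\Theta).
\]
Now $QKQ+R\preceq\lambda Q\Omega Q=\sum_k\lambda\rho_kQ_k$. By \eqref{eq:gap}, Lemma~\ref{lem:det} applies w.h.p.\ with $\lambda_k=\lambda\rho_k$.

\paragraph{Failure.} Both programs are equivariant under permutations of the data, so their probability of recovery is the same for every labeling. If some pair has $a_\kl+b_\kl<L$, the claim follows from Theorem~\ref{th:lower}, whose proof does not use Theorem~\ref{th:main}.

Otherwise, take a pair with $S_\kl\le(8-\varepsilon)L$. It is near, because a far pair has $a_\kl+b_\kl\gg\Theta$ and hence $S_\kl\gg L$. Write $\nu=\nu_\kl$, and choose $\varepsilon_1$ with $2(\sqrt2-\varepsilon_1)>\sqrt{8-\varepsilon}$. Let $i\in C_k$ and $j\in C_\ell$ minimize $\psi_i^\ell$ and $\psi_j^k$. By \eqref{eq:U} and Lemma~\ref{lem:margin}, w.h.p.
\[
U_i^\ell+U_j^k=\Delta_\kl+\bar g_\kl+\bar g_\lk+\psi_i^\ell+\psi_j^k\le-c\nu\sqrt L .
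\]
Exchanging $i$ and $j$ changes the objective by
\[
-2N(U_i^\ell+U_j^k)+2(K_{ii}+K_{jj}-2K_{ij}).
\]
By \eqref{eq:dec}, $K_{ii}+K_{jj}-2K_{ij}=\Delta_\kl+2g_i^\ell+2g_j^k-2\Lambda_{ij}-2H_{ij}$. The first three terms are $O(\nu\sqrt L)$ w.h.p. The last two are bounded by $2\|\Lambda^\kl\|+2\|H^\kl\|_F=O_P(N\nu)$. Thus w.h.p.\ the exchange produces a balanced partition with a strictly larger objective. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Call a labeling \emph{fragile} if at least $L$ of the labelings obtained from it by one exchange have posterior probability at least as large as its own. Two labelings of the same partition differ in at least $2N>4$ places, so no labeling is one exchange away from both. The fragile labelings of any given partition thus have total posterior mass at most $1/L$. It therefore suffices to show that the true labeling is fragile w.h.p.

\paragraph{Part 1.} Take a pair with $x=a_\kl+b_\kl\le(8-\varepsilon)L$. The case $x=0$ is trivial. Normalize $\mu_k=0$ and $\sigma_k=1$, so that $\sigma_\ell\to1$. At $Y_i$, $i\in C_k$, the log-likelihood ratio of component $\ell$ to component $k$ is $\ip u{W_i}+\beta B(W_i)-D$, where
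\[
u=\frac{\sqrt p\,\mu_\ell}{\sigma_\ell^2},\qquad \beta=(1-\sigma_\ell^{-2})\sqrt{\frac p2},\qquad
D=\frac{p\|\mu_\ell\|^2}{2\sigma_\ell^2}+p\Big(\log\sigma_\ell-\frac{1-\sigma_\ell^{-2}}2\Big).
\]
Expanding gives $\|u\|^2+\beta^2\sim x$ and $D\sim x/2\le\sqrt{(2-\varepsilon/4)xL}$. By Lemma~\ref{lem:tail}, the log-likelihood ratio is nonnegative with probability at least $n^{-1+c}$. Since $N=n^{1-o(1)}$, w.h.p.\ at least $L$ points of $C_k$ are at least as likely under component $\ell$ as under $k$. The same holds with $k$ and $\ell$ reversed. Exchanging one such point from each cluster does not decrease the likelihood.

\paragraph{Part 2.} Take all $\sigma_k=\sqrt p$ and $x=(1-\varepsilon/2)x_*$. Let $\mu_1=-\mu_2=m\sim\mathcal N(0,\frac x{4p}I_p)$, and place the other centers at fixed, very distant points. W.h.p.\ $a_{12}=4\|m\|^2\sim x$, so the mixture belongs to the stated class. Reveal the labels outside $C_1\cup C_2$, and encode the rest as signs $z_i$. Integrating out $m$ shows that the posterior is an increasing function of $\|\sum z_iY_i\|^2$.

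For the true signs, the vectors $Z_i=z_iY_i$ are independent $\mathcal N(m,I_p)$ given $m$. Exchanging $i\in C_1$ and $j\in C_2$ changes $\|\sum z_tY_t\|^2$ by $-4\ip{Z_i+Z_j}{\sum_{t\ne i,j}Z_t}$. Let $\cS$ consist of $\lceil N/L^2\rceil$ points from each of the two clusters, and let $V=\sum_{t\notin\cS}Z_t$. W.h.p.,
\[
\|V\|\sim N\sqrt{x+\kappa},\qquad \ip mV\sim Nx/2 .
\]
Given $m$ and $V$, the variables $\ip{Z_i}V$, $i\in\cS$, are independent normals with mean $\ip mV$ and standard deviation $\|V\|$. Since $x^2/(x+\kappa)\le(8-4\varepsilon)L$, w.h.p.\ each cluster has at least $L$ indices in $\cS$ with $\ip{Z_i}V\le-cN\sqrt{(x+\kappa)L}$. Gaussian tail bounds and a union bound show that w.h.p., for all distinct $i,j\in\cS$,
\[
\Big|\Big\langle Z_i+Z_j,\sum_{t\in\cS\setminus\{i,j\}}Z_t\Big\rangle\Big|\le C\big(|\cS|x+|\cS|\sqrt{xL}+\sqrt{|\cS|pL}\big)=o\big(N\sqrt{(x+\kappa)L}\big).
\]
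So the true labeling is fragile w.h.p. The probability of success averaged over $m$ tends to zero, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{th:svd}}

The claim about the SDP follows from Theorem~\ref{th:main}, since $\kappa\to0$ and so $S_{12}\sim b_{12}$.

For K-SVD we use the unmodified kernel matrix, with unit diagonal, and take $\mu_1=\mu_2=0$. Put $h_i=e^{-\eta\|Y_i\|^2}$, so that $\max_i|h_i-e^{-\eta\sigma^2}|=o_P(1)$. For $i\ne j$, Taylor expansion gives
\[
K_{ij}=h_ih_je^{2\eta\ip{Y_i}{Y_j}}=h_ih_j\Big(1+2\eta\ip{Y_i}{Y_j}+\frac{2\eta^2\sigma^4}p(1+A_{ij})+E_{ij}\Big),
\]
where $A_{ij}=\ip{W_i}{W_j}^2/p-1$ and $\|E_{ij}\|_2=o(1/p)$. Set $A_{ii}=E_{ii}=0$. Then $\|E\|_F=o_P(n/p)$. Also,
\[
\bE[A_{12}A_{23}\mid W_1,W_3]=\Big(\frac{\|W_1\|^2}p-1\Big)\Big(\frac{\|W_3\|^2}p-1\Big)+\frac{2\ip{W_1}{W_3}^2}{p^2}
\]
has second moment $O(p^{-2})$. Hence $\bE\operatorname{tr}A^4=O(n^3+n^4/p^2)$ and $\|A\|=o_P(n)$. The discrepancy on the diagonal has norm $O_P(1)=o_P(n/p)$.

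Let $W$ have rows $W_i$, and let $\Pi$ project onto its column space. As $p=o(n)$, all $p$ singular values of $W$ are $(1+o_P(1))\sqrt n$. Therefore, in operator norm,
\[
K=\alpha hh^T+\lambda\Pi+o_P(\lambda),\qquad \alpha=1+2\eta^2\sigma^4/p,\qquad \lambda=2\eta\sigma^2e^{-2\eta\sigma^2}n/p .
\]
Since $\|h\|^2\asymp n\gg\lambda$, the first eigenvector is $v_1=\mathbf 1/\sqrt n+o_P(1)$, up to sign. By interlacing, the second eigenvalue is $(1+o_P(1))\lambda$. The eigenvector equation for $v_2$ then gives $\|h\|\,|\ip h{v_2}|=O_P(\lambda)$, so $\ip h{v_2}^2=o_P(\lambda)$. Evaluating $v_2^TKv_2$ shows that $\|\Pi v_2\|\to1$. Thus $v_2=Wu/\sqrt n+o_P(1)$ for some data-dependent unit vector $u$.

Halfspaces in $\bR^p$ have VC dimension $p+1=o(n)$. So within each cluster the empirical law of $\ip{W_i}u$ tends to $\mathcal N(0,1)$, uniformly in $u$. The second moments converge uniformly too, by the singular value bounds. Within \emph{each} cluster, the empirical law of the rows of $\sqrt n\,(v_1,v_2)$ therefore converges in quadratic Wasserstein distance to the law of $(1,G)$, with $G\sim\mathcal N(0,1)$.

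For any pair of centers, the square root of the mean $k$-means loss is $1$-Lipschitz in this distance. The optimal centers thus converge to the unique optimal pair $(1,\pm\sqrt{2/\pi})$ of the limit law. The limiting bisector has probability zero and splits the limit law in half. Hence each true cluster is split asymptotically in half. \qed

\section{Examples}\label{sec:examples}

The table lists the constant of Corollary~\ref{cor:unique} for several kernels. The median squared distance in that setting is asymptotic to $2\sigma^2$, so $\eta=1/(2\sigma^2)$ and $\eta=1/(4\sigma^2)$ are the two usual forms of the median heuristic.

\begin{center}
\begin{tabular}{lcc}
\toprule
Kernel & Index $w$ & Worst-case threshold for $a+b$\\
\midrule
$\|x-y\|^{-2}$ & $1$ & $8\log n$\\
Gaussian, $\eta=1/\sigma^2$ & $1$ & $8\log n$\\
$\|x-y\|^{-1}$ & $3/4$ & $(49/6)\log n$\\
$-\log\|x-y\|$, or Gaussian with $\eta=1/(2\sigma^2)$ & $1/2$ & $9\log n$\\
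$-\|x-y\|$, or Gaussian with $\eta=1/(4\sigma^2)$ & $1/4$ & $12.5\log n$\\
\bottomrule
\end{tabular}
\end{center}

At a single noise level, the optimal Gaussian kernel has $\eta$ equal to twice the reciprocal of the median squared distance. Suppose instead that a mixture has two close pairs of clusters, at two fixed and distinct noise levels, and that each pair has $a=b$. The index $\eta\sigma^2$ cannot equal one at both levels, so every fixed bandwidth loses a constant factor. The inverse-square kernel is optimal for both pairs at once.

\section{Conclusion}

We have determined how the exact recovery threshold of the kernel SDP depends on the kernel, and shown that the relaxation has the same threshold as the combinatorial problem. The inverse-square kernel reaches the information limit without tuning, and it is the only smooth, strictly decreasing and strictly convex kernel, up to an affine change, that does so at every noise level. Our results concern equal-sized spherical Gaussian clusters without outliers. When $p$ is of order $N\log n$ or larger, the optimality we prove is minimax rather than for each mixture. It remains open whether the same constants can be kept under the adversarial outliers of \cite{ys}, for which the kernel would presumably have to be truncated near zero.

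\section*{Appendix}
\appendix

\section{Gaussian random vectors}

We use two standard facts. First, for a standard Gaussian vector $W$, a function $h$ in the Gaussian Sobolev space and $q\ge2$ \cite{pisier},
\begin{equation}\label{eq:poin}
\|h(W)-\bE h(W)\|_q\le C\sqrt q\,\|\nabla h(W)\|_q .
\end{equation}
Second, the Gram matrix $G$ of $m$ independent standard Gaussian vectors in $\bR^p$ satisfies \cite{ver}
\begin{equation}\label{eq:gram}
\|G-pI\|\le C(m+\sqrt{mp})\quad\text{with probability at least }1-2e^{-m}.
\end{equation}
The same bound then holds for the off-diagonal part of $G$. Below, $\zeta$ and $\zeta'$ denote independent $\mathcal N(0,I_p/p)$ vectors.

\begin{lemma}\label{lem:mom}
Let $z=m+s\zeta$ with $s>0$, and put $\tau=\|m\|^2+s^2$ and $D=\|z\|^2$. For $1\le q=O(L)$, large $n$, and $\varphi\in\{f',f''\}$,
\[
\Big\|\frac D\tau-1\Big\|_q+\Big\|\frac{\varphi(D)}{\varphi(\tau)}-1\Big\|_q+\Big\|\frac{f(D)-f(\tau)}{\tau f'(\tau)}\Big\|_q\le C\sqrt{\frac qp}.
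\]
In particular, for each fixed $\epsilon>0$, $P(|D/\tau-1|>\epsilon)$ is smaller than any power of $1/n$.
\end{lemma}

\begin{proof}
The first term is bounded using $D-\tau=2s\ip m\zeta+s^2(\|\zeta\|^2-1)$. For $\lambda>0$,
\[
\bE e^{-\lambda D}=\Big(1+\frac{2\lambda s^2}p\Big)^{-p/2}\exp\Big(-\frac{\lambda\|m\|^2}{1+2\lambda s^2/p}\Big)\le\Big(1+\frac{2\lambda\tau}p\Big)^{-p/2}.
\]
Integrating against $\lambda^{q-1}d\lambda$ gives $\bE(\tau/D)^q\le\bE(p/\chi_p^2)^q\le C^q$ for $q\le p/4$. By \eqref{eq:reg}, the other two random variables are at most $C|x-1|(x+1/x)^C$ in absolute value, where $x=D/\tau$. H\"older's inequality finishes the bound. The last claim is Markov's inequality with $q=L$.
\end{proof}

For large $p$, the moment bounds in this proof also justify the differentiations under the expectation and the uses of \eqref{eq:poin} below, even when $f$ is singular at zero.

\begin{lemma}\label{lem:tail}
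Let $Z=\ip uW+\beta B(W)$ and $v=\|u\|^2+\beta^2>0$. For each fixed $x>0$, uniformly in $u$ and $\beta$,
\[
P(Z\ge x\sqrt{vL})=n^{-x^2/2+o(1)} .
\]
The same holds for $-Z$.
\end{lemma}

\begin{proof}
Fix $t\in\bR$, and put $\lambda=t\sqrt{L/v}$ and $y=\lambda\beta\sqrt{2/p}$. Then $|y|\le|t|\sqrt{2L/p}\to0$, and
\[
\log\bE e^{\lambda Z}=\frac{\lambda^2\|u\|^2}{2(1-y)}-\frac p2\big(y+\log(1-y)\big)=(1+o(1))\frac{t^2L}2 .
\]
Along any sequence of parameters, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} now gives $Z/\sqrt{vL}$ a large deviation principle with speed $L$ and rate $x^2/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}}

Let $i\ne j$, $z=Y_i-Y_j$ and $D=\|z\|^2$. The mixed derivative of $H_{ij}$ is
\[
\nabla_{W_i}\nabla_{W_j}H_{ij}=-\frac{\sigma_k\sigma_\ell}p\Big(2\big(f'(D)-f'(\tau_\kl)\big)I_p+4f''(D)zz^T\Big).
\]
Both conditional means of $H_{ij}$ vanish, so we may apply \eqref{eq:poin} with $q=2$, first in $W_i$ and then in $W_j$. With Lemma~\ref{lem:mom} and \eqref{eq:reg}, this gives
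\[
\bE H_{ij}^2\le C\frac{\sigma_k^2\sigma_\ell^2}{p^2}\,\bE\Big[p\big(f'(D)-f'(\tau_\kl)\big)^2+D^2f''(D)^2\Big]\le Cc_\kl^2 .
\]
Since $c_\kl^2\le C\rho_k\rho_\ell$, it follows that $\|\Omega^{-1/2}H\Omega^{-1/2}\|_F=O_P(n)$.

The bound on $\Lambda^\kl$ is \eqref{eq:gram} for the vectors in $C_k\cup C_\ell$, with a union bound over pairs. For bounded $r$, summing over blocks gives $\|\Omega^{-1/2}\Lambda\Omega^{-1/2}\|=O_P(n+\sqrt{np})$. For unbounded $r$, the matrix with entries
\[
|f'(\tau_\kl)|=\int e^{-s\sigma_k^2}\,e^{-sd_\kl^2}\,e^{-s\sigma_\ell^2}\,\omega(ds)
\]
is positive semidefinite. So $\Omega^{-1/2}\Lambda\Omega^{-1/2}$ is the entrywise product of the off-diagonal part of the Gram matrix with a positive semidefinite matrix of unit diagonal. By the Schur product theorem, this operation does not increase the operator norm, and \eqref{eq:gram} applies. \qed

\section{Proof of Lemma~\ref{lem:pop}}

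\paragraph{Near pairs.} Translate and rescale the data, and rescale $f$, so that $\mu_k=0$, $\sigma_k=1$ and $f'(2)=-1$. Then $\rho_k=2/p$ and $f''(2)=w+o(1)$, where $w=w_\kl$. Write $\mu=\mu_\ell$, $s=\sigma_\ell-1$ and $\delta=\delta_\kl$. We have $\|\mu\|+|s|=O(\delta)$ and $\delta\to0$, so $\rho_\ell\sim c_\kl\sim\rho_k$ by \eqref{eq:reg}. Error terms in this paragraph are measured in $\|\cdot\|_q$, uniformly for $q=O(L)$, and products are handled by H\"older's inequality.

Let $y=W_i/\sqrt p$. For $0\le t\le1$, put $z_t=y-t\mu-(1+ts)\zeta$ and $\dot z=-\mu-s\zeta$. Then
\[
\nabla(F_k-F_\ell)(y)=-2\int_0^1\bE_\zeta\Big[f'(\|z_t\|^2)\dot z+2f''(\|z_t\|^2)\ip{z_t}{\dot z}z_t\Big]dt .
\]
By Lemma~\ref{lem:mom}, $f'(\|z_t\|^2)=-1+o(1)$ and $f''(\|z_t\|^2)=w+o(1)$. Also $\dot z=O(\delta)$ and $z_t=O(1)$. The inner products $\ip y\mu$, $\ip\zeta\mu$ and $s\ip y\zeta$ are $O(\delta\sqrt{q/p})$, and $\|\zeta\|^2=1+o(1)$. Hence $\ip{z_t}{\dot z}=s+o(\delta)$. The integrand is therefore $\bE_\zeta[-\dot z+2wsz_t]+o(\delta)$, and
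\[
\nabla(F_k-F_\ell)(y)=-2\mu-4wsy+o(\delta).
\]
The main term is the gradient of the mean-zero function
\[
-2\ip\mu y-2ws(\|y\|^2-1)=\rho_k\big(\ip{u_\kl}{W_i}+\beta_\kl B(W_i)\big).
\]
Since $\delta/\sqrt p\le C\nu_\kl$, inequality \eqref{eq:poin} gives both the expansion in part 3 and the bound in part 1.

For $\Delta_\kl$, let $\dot y=\mu+s\zeta$, $\dot y'=\mu+s\zeta'$ and $z=(\zeta+t\dot y)-(\zeta'+t'\dot y')$. Then
\[
\Delta_\kl=\int_0^1\!\!\int_0^1\bE\,\partial_t\partial_{t'}f(\|z\|^2)\,dt\,dt'
=\int_0^1\!\!\int_0^1\bE\Big[-2f'(\|z\|^2)\ip{\dot y}{\dot y'}-4f''(\|z\|^2)\ip z{\dot y}\ip z{\dot y'}\Big]dt\,dt' .
\]
As above, $\ip{\dot y}{\dot y'}=\|\mu\|^2+o(\delta^2)$, $\ip z{\dot y}=s+o(\delta)$ and $\ip z{\dot y'}=-s+o(\delta)$. Thus
\[
\Delta_\kl=2\|\mu\|^2+4ws^2+o(\delta^2)=(1+o(1))\rho_k(a_\kl+wb_\kl).
\]

\paragraph{Far pairs.} For $j\in\{k,\ell\}$, Lemma~\ref{lem:mom} and Jensen's inequality give $\|\nabla F_j(Y_i)\|_q\le C\sqrt{\tau_{kj}}\,|f'(\tau_{kj})|$. By \eqref{eq:poin},
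\[
\|F_j(Y_i)-\theta_{kj}\|_q^2\le Cq\cdot\frac{\sigma_k^2|f'(\tau_{kj})|}p\cdot\tau_{kj}|f'(\tau_{kj})|\le Cq\rho_kT_\kl .
\]
This proves part 1.

For part 2, assume $\sigma_k\le\sigma_\ell$, and put $x=2\sigma_k^2$, $y=2\sigma_\ell^2$, $m=(x+y)/2$ and $\tau=\tau_\kl$. Let $\phi(t)=t|f'(t)|$, so that $T_\kl=\phi(x)+\phi(y)+\phi(\tau)$. By \eqref{eq:reg}, $\phi$ varies by a bounded factor on every interval $[t,2t]$, and $t^2f''(t)\asymp\phi(t)$. Lemma~\ref{lem:mom} gives $\Delta_\kl=\Delta^0+O(T_\kl/\sqrt p)$, where
\[
\Delta^0=f(x)+f(y)-2f(\tau)=\int_x^yf''(t)\min(t-x,\,y-t)\,dt+2\int_m^\tau|f'(t)|\,dt .
\]
Let $h=(y-x)/(y+x)$ and $g=\min(d_\kl^2/m,1)$. Restrict the first integral to $[x,\min(m,2x)]$ and to $[m,y]$. Restrict the second to $[m,\min(2m,\tau)]$ and to $[\max(m,\tau/2),\tau]$. This yields
\[
\Delta^0\ge c\,h^2\big(\phi(x)+\phi(m)\big)+c\,g\big(\phi(m)+\phi(\tau)\big).
\]
We always have $\phi(y)\asymp\phi(m)$. If $h<1/2$ then $\phi(x)\asymp\phi(m)$, and if $g<1$ then $\phi(\tau)\asymp\phi(m)$. So in every case $\Delta^0\ge c(h^2+g)T_\kl$. Finally, $\delta_\kl^2\le2d_\kl^2/m+4h^2$, which gives $h^2+g\ge c\delta_0^2$ for a far pair. Since $p^{-1/2}=o(\delta_0^2)$, part 2 follows. \qed

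\section{Proof of Lemma~\ref{lem:margin}}

We drop the superscript $\ell$ and write $\nu=\nu_\kl$. For every pair,
\begin{equation}\label{eq:cnu}
(c_{kk}^2+c_\kl^2)(L+\kappa)\le C\nu^2 .
\end{equation}
For near pairs this follows from $v_\kl\ge c(L+\kappa)$. For far pairs it follows from $c_\kl^2\le C\rho_k\rho_\ell$ and $L+\kappa\le Cp$.

Given $W_i$, the terms of $e_i$ are independent and centered. So Lemma~\ref{lem:noise} and \eqref{eq:cnu} give $\bE e_i^2\le C\nu^2/(NL)$. Apply Chebyshev's inequality and a union bound over the at most $r^2N$ choices of $(i,\ell)$. With probability $1-O(r/L)$,
\begin{equation}\label{eq:e}
|e_i|\le\sqrt r\,\nu=o(\nu\sqrt L)\quad\text{for all }i\text{ and }\ell .
\end{equation}

\paragraph{Part 1.} The averages over $C_k$ of $g_i$, $\ip{W_i}{V_i}$ and $e_i$ each have second moment $O(\nu^2/N)$. For the middle one, the second moment is at most $2(c_{kk}^2+c_\kl^2)p/N^2$, and \eqref{eq:cnu} applies. The bounds on $\bar g_\kl$ and $\bar\psi_\kl$ therefore fail with probability $O(1/N)$ for each pair.

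The $g_i$ are independent with fourth moment $O(\nu^4)$, and $\bE\sum_ie_i^2\le C\nu^2$. So $\sum_i(g_i^2+e_i^2)\le CN\nu^2$, again outside probability $O(1/N)$. We have $r^2/N\to0$, so these bounds hold w.h.p.\ for all pairs. On the event of Lemma~\ref{lem:noise},
\[
\sum_{i\in C_k}\ip{W_i}{V_i}^2\le\frac{(\|\Lambda^{kk}\|+\|\Lambda^\kl\|)^2}N\le CN\nu^2 .
\]

\paragraph{Part 2.} Any random variable $Z$ satisfies $P(|Z|>e^3\|Z\|_L)\le n^{-3}$. With Lemma~\ref{lem:pop}, this bounds all the $g_i$. The vector $V_i$ is independent of $W_i$, and is centered and spherical Gaussian with $\bE\|V_i\|^2\le(c_{kk}^2+c_\kl^2)p/N\le C\nu^2$. Hence $|\ip{W_i}{V_i}|\le C\nu\sqrt L$ outside probability $O(n^{-3})$. Combine these bounds with \eqref{eq:e}.

\paragraph{Part 3.} For near pairs, the same moment inequality, Lemma~\ref{lem:pop} and \eqref{eq:e} show that w.h.p., uniformly in $i$ and $\ell$,
\begin{equation}\label{eq:lin}
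\psi_i=\rho_k\Big(\ip{W_i}{u_\kl+V_i/\rho_k}+\beta_\kl B(W_i)\Big)+o(\nu\sqrt L).
\end{equation}
Here $\|u_\kl\|^2=(1+o(1))a_\kl$, $\beta_\kl^2=(1+o(1))w_\kl^2b_\kl$ and $\bE\|V_i/\rho_k\|^2\sim\kappa$. By Lemma~\ref{lem:mom}, outside probability $n^{-3}$,
\[
\|u_\kl+V_i/\rho_k\|^2+\beta_\kl^2=(1+o(1))v_\kl .
\]
Condition on $V_i$ and apply Lemma~\ref{lem:tail}. The main term of \eqref{eq:lin} exceeds $(\sqrt2+\varepsilon_1/2)\nu\sqrt L$ in absolute value with probability at most $n^{-1-c'}$, where $c'>0$ depends on $\varepsilon_1$. There are only $n^{1+o(1)}$ choices of $(i,\ell)$, so part 3 follows.

\paragraph{The minimum.} Fix $\cS\subset C_k$ with $|\cS|=\lceil N/L^2\rceil$. For $i\in\cS$, write $V_i=V'+V_i''$, where $V_i''=(\rho_k/N)\sum_{j\in\cS\setminus\{i\}}W_j$. The vector $V_i''$ is independent of $W_i$, and $\bE\|V_i''\|^2\le C\nu^2/L^2$. So w.h.p.\ $\max_{i\in\cS}|\ip{W_i}{V_i''}|=o(\nu\sqrt L)$, and we may replace $V_i$ by $V'$ in \eqref{eq:lin} for $i\in\cS$.

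The vector $V'$ is independent of $(W_i)_{i\in\cS}$, and w.h.p.\ $\|u_\kl+V'/\rho_k\|^2+\beta_\kl^2\sim v_\kl$. Given such a $V'$, the main terms for $i\in\cS$ are independent. By Lemma~\ref{lem:tail}, each is below $-(\sqrt2-\varepsilon_1/2)\nu\sqrt L$ with probability at least $n^{-1+c'}$. Since $|\cS|=n^{1-o(1)}$, w.h.p.\ at least one of them is. \qed

\end{document}
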